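\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\LG}{\textsc{LatentGamma}}

\title{Horn Closure by Latent Rule Operators:\\ A Sharp Time-Window Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the differentiable operator \LG{} (Mejri, 2026) can
reproduce the closure of a definite Horn program. Suppose that rule bodies have
at most $k$ atoms, and that the operator has amplitude $\tau$, gate slope
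$\beta>1$ and $m$ latent rules per program rule. Put
\[
H=\frac{1}{e(1+\beta)}\Bigl(\frac{e^{\tau m}}{k}\Bigr)^{1+\beta}.
\]
We prove three results. First, for every Horn program a closed-form assignment
follows forward chaining, round by round, for
$\lfloor(1-O(k^{1-\beta}))H\rfloor$ iterations. The number of atoms and the
number of rules per head are unrestricted. At the original size and constants,
and for $k=2$, the window exceeds $3\times10^9$ iterations; the earlier theorem
claimed between about $10^2$ and $10^6$. Second, $H$ is optimal, including its
leading constant: as $k$ and $H$ grow, there are programs on which no assignment
is correct beyond $(1+o(1))H$ iterations. The same argument shows that the earlier
theorem is false for long bodies. Third, with $m$ additional latent rules per
atom and a readout calibrated against the run from the empty set, the same
operator is correct at all times and in the limit, once the finite window above
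reaches the number of atoms.
\end{abstract}

\section{INTRODUCTION}

A differentiable model of deduction replaces truth values by real numbers, and
so makes a small error at every step. If the model overwrites its state, a
saturating nonlinearity can erase these errors. If it never retracts anything,
as forward chaining never does, the errors add up. The length of time for which
such a model stays correct then limits the depth of the proofs it can follow.

\citet{mejri} introduced \LG{}, a smooth monotone operator of the second kind.
His main result (Theorem~6.1 there) concerns definite Horn programs with at most
$100$ rules per head. It states that, for a closed-form choice of parameters,
the iterates thresholded at $1/2$ equal the Horn closure from the derivation
depth until a time $T_{\max}$. This time is about $9.7\times10^5$ with one rule
per head and about $10^2$ with $100$. It does not depend on the body size, and no
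upper bound on the best achievable window is given.

\paragraph{The window question.}
\emph{Over all parameter values of a \LG{} operator of given size, what is the
longest window that can be guaranteed for every Horn program, and can it be
attained in closed form?} We answer this up to a factor $1+o(1)$.

\paragraph{Contributions.}
(C1)~\emph{Main result}: we give a closed-form assignment for every Horn
program, with a window that is asymptotically the best possible
(Theorem~\ref{thm:main}). Any horizon $T$ is reached with $O(\log(kT))$ latent
rules per program rule. (C2)~The dependence on the body size $k$ disappears if
each round of deduction may take $\lceil\log_2k\rceil$ iterations
(Corollary~\ref{cor:slow}). (C3)~A calibrated readout makes the window infinite
while keeping the sigmoid gates (Theorem~\ref{thm:infinite}).
(C4)~\emph{Matching lower bound}: we bound the size needed for a given window
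under arbitrary real parameters (Theorem~\ref{thm:lower}). (C5)~We show that the
earlier theorem needs correction (Remark~\ref{rem:false}).

\section{RELATED WORK}

\paragraph{Latent rule operators.}
The operator, its monotonicity, the notion of a time window and the general
shape of the oracle are due to \citet{mejri}. He also suggests sharper body
gates to admit more rules per head, and we use that idea. For an infinite window
he proposes replacing a sigmoid by a bump function, which changes the operator.

\paragraph{Connectionist logic programs.}
Translating each rule into one hidden unit goes back to \citet{hk} for threshold
units and to \citet{cilp} for sigmoidal ones; see also \citet{hhs}.
\citet{og} and \citet{sima} simulate discrete systems by sigmoid recurrent
networks for unbounded time. Correctness at all times is therefore classical for
networks that overwrite their state. Those constructions pull a perturbed value
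back towards its nominal level, which an operator that never decreases a
coordinate cannot do for a false atom.

\paragraph{Transformers and gated memory.}
\citet{xue} encode propositional forward chaining in a one-layer transformer,
for a bounded context length. \citet{to} relate a memory time $T$ in a gated
recurrent network to a gate bias of order $\log T$. The same mechanism explains
why our window is exponential in $\tau m$.

\paragraph{Lower bounds for shallow networks.}
Lemma~\ref{lem:half} tests each hidden unit against two distributions, in the
manner of the discriminator lemma of \citet{hajnal}. \citet{mr} show that
depth-two networks with non-negative weights cannot interpolate certain
conjunction-like data. We need a quantitative obstruction of this type, and we
must carry it through a recurrent computation.

\paragraph{Summary.}
We know of no earlier matching bounds for the window of this operator, and of no
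earlier way to read the closure from its iterates at all times.

\section{PRELIMINARIES}

Let $\A$ be a set of $M$ atoms. Logarithms are natural unless a base is shown,
and $\sigma(x)=1/(1+e^{-x})$.

\begin{definition}[Programs and closure]
A \emph{definite Horn program} $P$ consists of $R\ge1$ rules. Each has a
nonempty body contained in $\A$ and a head in $\A$. Throughout, $k\ge2$ is an
integer bounding the body sizes. For $F\subseteq\A$, the set $T_P(F)$ consists
of $F$ and the heads of all rules whose bodies lie in $F$. The
\emph{closure} is $T_P^\infty(F)=\bigcup_tT_P^t(F)$. The \emph{depth}
$D(P,F)\le M$ is the least $t$ with $T_P^t(F)=T_P^\infty(F)$. We call $F$
\emph{closed} if $D(P,F)=0$.
\end{definition}

\section{THE LATENTGAMMA OPERATOR}

We recall the operator, leaving free its number $N$ of latent rules, its
amplitude $\tau>0$ and its gate slope $\beta>1$. \citet{mejri} takes $N=R$ and
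$\tau=\beta=5$, and writes $\tau_{\rm nor}$ for $\tau$. We put $\kappa=1+\beta$.

\begin{definition}[Assignment]
An \emph{assignment} gives each latent rule $j\le N$ logits
$\eta_j,\psi_j\in\mathbb R^M$, a threshold $b_j\in\mathbb R$, a sharpness
$\nu_j>0$ and a confidence $\rho_j\in(0,1)$. It gives each atom $i$ a threshold
$\theta_i\in\mathbb R$.
\end{definition}

\paragraph{Matching and routing.}
With $u_{ji}=\sigma(\eta_{ji})$ and $s\in[0,1]^M$, set
\[
a_j(s)=\sigma\bigl(\nu_j(\langle u_j,s\rangle-b_j)\bigr),\qquad
w_{ji}=\tau\rho_j\operatorname{softmax}(\psi_j)_i .
\]

\paragraph{Aggregation and update.}
With $q(x)=\sigma(x)\sigma(\beta x)$, set
\[
\phi_i(s)=\sum_jw_{ji}a_j(s)-\theta_i,\qquad
\mathcal T(s)_i=s_i+(1-s_i)\,q(\phi_i(s)).
\]
We call $q(\phi_i(s))$ the \emph{rate} of atom $i$ at $s$. The \emph{run from
$F$} is $s^{(0)}=\ind_F$, $s^{(t+1)}=\mathcal T(s^{(t)})$.

\begin{definition}[Window]
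An assignment \emph{has window $T$} for $P$ if, for every $F\subseteq\A$ and
every $t$ with $D(P,F)\le t\le T$, the run from $F$ satisfies
$\{i:s_i^{(t)}>\frac12\}=T_P^\infty(F)$. Let $T^*(R,k,N)$ be the largest integer
$T$ such that every program with $R$ rules and bodies of size at most $k$ has an
assignment with $N$ latent rules and window $T$.
\end{definition}

\section{STRUCTURAL PROPERTIES}

Define the \emph{mass} of atom $i$ as $W_i=\sum_jw_{ji}$. For every assignment,
\begin{equation}\label{eq:mass}
-\theta_i\le\phi_i\le W_i-\theta_i,\qquad \sum_iW_i\le\tau N .
\end{equation}
Put $\lambda(x)=-\log(1-q(x))$. Since
$1-\mathcal T(s)_i=(1-s_i)(1-q(\phi_i(s)))$, the run from $F$ satisfies
\begin{equation}\label{eq:Y}
Y_i(t):=-\log\bigl(1-s_i^{(t)}\bigr)=\sum_{r<t}\lambda\bigl(\phi_i(s^{(r)})\bigr)
\qquad(i\notin F).
\end{equation}

\begin{lemma}[Monotonicity; \citealp{mejri}]\label{lem:mono}
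The maps $\phi_i$ and $\mathcal T$ are non-decreasing in every coordinate. Runs
are non-decreasing in $t$ and in $F$.
\end{lemma}

\begin{proof}
All $u_{ji}$ and $w_{ji}$ are positive and $q$ is increasing. Hence both factors
of $1-\mathcal T(s)_i$ lie in $[0,1]$ and are non-increasing in $s$.
\end{proof}

\begin{lemma}[Gate estimates]\label{lem:q}
\begin{enumerate}
\item[(i)] $q(x+d)\le e^{\kappa d}q(x)$ for $d\ge0$.
\item[(ii)] $q(0)=\frac14$; $q(x)\ge e^{\kappa x}/4$ for $x\le0$; and
$q(x)\sim e^{\kappa x}$ as $x\to-\infty$.
\item[(iii)] $\sigma(-x)\le1-q(x)\le e^{-x}+e^{-\beta x}$.
\item[(iv)] $\lambda(x)\le e^{\kappa x}$ and $0<\lambda'(x)\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(\log q)'(x)=\sigma(-x)+\beta\sigma(-\beta x)\le\kappa(1-q(x))$. This
gives (i) and $0<\lambda'\le\kappa q$. The formula
$q(x)=e^{\kappa x}/((1+e^x)(1+e^{\beta x}))$ gives (ii). For (iii), use
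$q\le\sigma$ and $1-q(x)\le\sigma(-x)+\sigma(-\beta x)$. Finally,
$1/q(x)\ge1+e^{-\kappa x}$, so $\lambda\le q/(1-q)\le e^{\kappa x}$.
\end{proof}

As Mejri observes, the rates are strictly positive and the runs tend to $\ind$.
An atom that is not derivable thus \emph{leaks} upwards, and eventually crosses
$1/2$.

\section{MAIN RESULT: THE OPTIMAL WINDOW}

\subsection{Statement}

Write
\[
H(\mu,k)=\frac1{e\kappa}\Bigl(\frac{e^\mu}{k}\Bigr)^{\kappa},\qquad
\zeta=k^{1-\beta},\qquad
T_0(\mu,k)=\bigl\lfloor e^{-3\kappa\zeta}H(\mu,k)\bigr\rfloor .
\]

\begin{theorem}[Sharp expressivity of \LG]\label{thm:main}
Fix $\beta>1$. Let $\tau>0$, let $m\ge1$ be an integer, and put $\mu=\tau m$ and
$H=H(\mu,k)$.
\begin{enumerate}
\item[(a)] Every definite Horn program $P$ with $R$ rules and bodies of size at
most $k$ has a closed-form assignment with $N=mR$ such that, for every
$F\subseteq\A$,
\[
\{i:s^{(t)}_i>\tfrac12\}=T_P^t(F)\qquad\text{for all }0\le t\le T_0(\mu,k).
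\]
In particular, this assignment has window $T_0(\mu,k)$.
\item[(b)] As $\min(k,H)\to\infty$, uniformly in $\tau$, $m$ and $R\ge k^3$,
\[
T^*(R,k,mR)=(1+o(1))\,H .
\]
Moreover, for all $k\ge2$ and $R\ge k^3$,
$\lfloor e^{-3\kappa}H\rfloor\le T^*(R,k,mR)\le C_\beta\max(1,H)$, where
$C_\beta$ depends only on $\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Size of the window]
Take the original setting $N=R$, $\tau=\beta=5$, and take $k=2$, as in all four
benchmark programs of \citet{mejri}. Then
$T_0=\lfloor e^{30-9/8}/(384e)\rfloor>3.3\times10^9$, for any number of atoms and
of rules per head. Each increase of $m$ by one multiplies $H$ by $e^{30}$. In
general, a prescribed horizon $T$ is reached with
\begin{equation}\label{eq:m}
m=\Bigl\lceil\tau^{-1}\bigl(\log k+\kappa^{-1}\log(e\kappa T)+3\zeta\bigr)\Bigr\rceil .
\end{equation}
Choosing $T\ge M$ makes the window nonempty for every initial set.
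\end{remark}

\begin{remark}[Origin of the formula]
Suppose false atoms leak up to the level $1-\alpha$. A body gate must tell $k$
newly derived atoms from $k-1$ facts and one false atom, so a new atom should
reach $1-\alpha/k$ in one step. This takes $\phi\approx\log(k/\alpha)$. The leak
rate is then about $(ke^{-\mu}/\alpha)^\kappa$, and the level $1-\alpha$ is
reached after about $\alpha^\kappa\log(1/\alpha)\,(e^\mu/k)^\kappa$ steps. The
maximum over $\alpha$ is $H$. This calculation only motivates the oracle.
Part~(b) proves that no other use of the parameters does asymptotically better.
\end{remark}

\begin{remark}[The earlier theorem]\label{rem:false}
For long bodies and $m=1$, our window is shorter than the one claimed in
Theorem~6.1 of \citet{mejri}. That claim is false. Its proof treats newly
derived atoms as saturated, and it ends with the inequality $\log2<\frac12$. We
show in App.~\ref{app:false} that its oracle fails before $T_{\max}$ on a program
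with two atoms. We also show that, for large $k$, there are programs satisfying
its hypotheses on which no assignment has window $100$.
\end{remark}

\subsection{Oracle construction}

Define
\[
\alpha=e^{-1/\kappa},\quad \delta=\frac{\alpha e^{-\zeta}}k,\quad
y=\log\frac1\delta+\zeta,\quad g=\alpha-k\delta,\quad \xi=\frac{\zeta}{6\tau N+2}.
\]
Then $\delta<\frac12<\alpha$ and $g,\xi\in(0,1)$. Make $m$ latent copies of each
program rule. For a copy $j$ with body $B_j$ and head $h_j$, set
\begin{equation}\label{eq:oracle}
\eta_{ji}=\begin{cases}\log(4M/g)&i\in B_j,\\-\log(4M/g)&i\notin B_j,\end{cases}
\qquad
\psi_{ji}=\begin{cases}\log(M/\xi)&i=h_j,\\0&i\ne h_j,\end{cases}
\qquad
\begin{aligned}\nu_j&=\nu:=\tfrac4g\log\tfrac1\xi,\\ \rho_j&=1-\xi.\end{aligned}
\end{equation}
The thresholds are
\[
b_j=|B_j|-\tfrac12(\alpha+k\delta),\qquad \theta_i=\theta:=\mu-y-\tfrac12\zeta .
\]
Put $\omega=3\tau N\xi$, so that $\omega\le\zeta/2$.

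\subsection{Key lemmas}

Call a latent rule $j$ \emph{on} at $s$ if $\sum_{i\in B_j}s_i\ge b_j+g/2$, and
\emph{off} if $\sum_{i\in B_j}s_i\le b_j-g/2$. By the choice of $b_j$,
\begin{equation}\label{eq:onoff}
\min_{i\in B_j}s_i\ge1-\delta\ \Longrightarrow\ j\text{ is on},\qquad
\min_{i\in B_j}s_i\le1-\alpha\ \Longrightarrow\ j\text{ is off}.
\end{equation}

\begin{lemma}[Separation at fractional states]\label{lem:sep}
Assume \eqref{eq:oracle}, with any $g,\xi\in(0,1)$ and any thresholds $b_j$. Let
$s\in[0,1]^M$. A rule that is on has $a_j(s)\ge1-\xi$, and a rule that is off has
$a_j(s)\le\xi$. If $n^-$ latent rules with head $i$ are on and $n^+$ are not off,
then
\[
\tau n^--\omega\le\phi_i(s)+\theta_i\le\tau n^++\omega .
\]
\end{lemma}

\begin{proof}
Each $u_{ji}$ is within $g/(4M)$ of the indicator of $i\in B_j$. So
$\langle u_j,s\rangle$ is within $g/4$ of $\sum_{i\in B_j}s_i$. The first claim
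follows from $\sigma(-\nu g/4)\le\xi$. The softmax gives weight at least $1-\xi$
to $h_j$, hence at most $\xi$ to any other atom. A rule with head $i$ that is on
therefore contributes at least $\tau(1-\xi)^3\ge\tau-3\tau\xi$ to $\phi_i$. A rule
that is off or has another head contributes at most $\tau\xi$. Every
contribution lies in $[0,\tau]$. Summing over $j$ gives the second claim.
\end{proof}

\begin{lemma}[Firing and leaking]\label{lem:rates}
If $m$ latent rules with head $i$ are on at $s$, then $1-q(\phi_i(s))\le\delta$.
If all latent rules with head $i$ are off, then
$\lambda(\phi_i(s))\le\bar\lambda:=e^{3\kappa\zeta}/(\kappa H)$.
\end{lemma}

\begin{proof}
In the first case $\phi_i\ge\mu-\omega-\theta\ge y$. Since
$e^{-(\beta-1)y}\le\delta^{\beta-1}\le\zeta$, Lemma~\ref{lem:q}(iii) gives
$1-q(y)\le\delta e^{-\zeta}(1+\zeta)\le\delta$. In the second case
\[
\phi_i\le\omega-\theta\le y+\zeta-\mu=\log k+\kappa^{-1}+3\zeta-\mu ,
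\]
and Lemma~\ref{lem:q}(iv) gives
$\lambda(\phi_i)\le ek^\kappa e^{3\kappa\zeta-\kappa\mu}=\bar\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) We show by induction on $t\le T_0$ that
\begin{equation}\label{eq:inv}
s_i^{(t)}\ge1-\delta\ \text{ for }i\in T_P^t(F),\qquad
Y_i(t)\le t\bar\lambda\ \text{ for }i\notin T_P^t(F).
\end{equation}
As $T_0\bar\lambda\le1/\kappa$, the second bound implies
$s_i^{(t)}\le1-\alpha<\frac12$. So \eqref{eq:inv} proves (a). It holds at $t=0$.
Assume it at some $t<T_0$, and consider an atom $i$.

\textbf{(A)} If $i\in T_P^t(F)$, the bound persists by Lemma~\ref{lem:mono}.

\textbf{(B)} If $i\in T_P^{t+1}(F)\setminus T_P^t(F)$, some rule with head $i$ has
its body in $T_P^t(F)$. Its $m$ copies are on by \eqref{eq:onoff}, so
$1-s_i^{(t+1)}\le\delta$ by Lemma~\ref{lem:rates}.

\textbf{(C)} If $i\notin T_P^{t+1}(F)$, every rule with head $i$ has a body atom of
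value at most $1-\alpha$. All these rules are off, so
$Y_i(t+1)\le Y_i(t)+\bar\lambda$ by \eqref{eq:Y} and Lemma~\ref{lem:rates}.

(b) The lower bounds on $T^*$ follow from (a), since $\zeta<1$ and $\zeta\to0$ as
$k\to\infty$. The asymptotic upper bound is Theorem~\ref{thm:lower}(ii) below.
For the last bound, let $K\ge3$ be the constant of that theorem for
$\varepsilon=1$, and let $T\ge K$ be a window for $P_{R,k}$. If $k\ge K$, then
$T\le e^\kappa H$. If $k<K$, Theorem~\ref{thm:lower}(i) gives
$T\le3e^{\kappa\mu}\le3e\kappa K^\kappa H$.
\end{proof}

\begin{corollary}[Trading speed for body size]\label{cor:slow}
Let $r=\lceil\log_2k\rceil$, and replace $\theta$ in the oracle by its value for
$k=2$. Then $\{i:s_i^{(t)}>\frac12\}=T_P^\infty(F)$ whenever
$rD(P,F)\le t\le T_0(\mu,2)$. With $N=R$ and $\tau=\beta=5$, the upper end exceeds
$3.3\times10^9$ for every Horn program.
\end{corollary}

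\begin{proof}
Let the subscript $2$ mark the constants for $k=2$. Since $\omega\le\zeta_2/2$,
Lemma~\ref{lem:rates} holds with $\delta_2$ and $\bar\lambda_2$. Case (C), applied
to the atoms outside the closure, keeps them at or below $1-\alpha$ until time
$T_0(\mu,2)$. A rule that is on stays on, and $r$ steps later its head is within
$\delta_2^r\le\alpha e^{-\zeta_2}2^{-r}\le\delta$ of $1$. By induction on $d$, the
atoms of $T_P^d(F)$ are at least $1-\delta$ from time $rd$ on.
\end{proof}

\paragraph{Computational complexity.}
An iteration costs $O(mRM)$ operations. For fixed $\tau$ and $\beta$, the logits
have size $O(\log(kMN))$ and the sharpness is $O(k^{\beta-1}\log(kN))$.

\section{CORRECTNESS AT ALL TIMES}

Although every run tends to $\ind$, the closure can be stored in how fast it
does so. Let $z^{(t)}$ be the run from $\emptyset$, and define the
\emph{calibrated state}
\[
\hat s_i^{(t)}=\frac{s_i^{(t)}-z_i^{(t)}}{1-z_i^{(t)}} .
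\]
This is the correction for a background response of \citet{abbott}. The
difficulty is that the leak eventually fires the rules, at times that depend on
$F$. We pre-empt this by giving each atom a timer, so that all false atoms jump
at the same moment in every run.

\begin{theorem}[Infinite window]\label{thm:infinite}
Let $P$ be a definite Horn program with $M$ atoms, $R$ rules and bodies of size
at most $k$. Let $0<\varepsilon<\frac12$, and choose $m$ with
$T_0(\tau m,k)\ge M$. There is a closed-form assignment with $N=m(R+M)$ such
that, for every $F\subseteq\A$ and every $t\ge0$,
\[
\hat s_i^{(t)}\ge1-e^{-\zeta}/k>\tfrac12\ \text{ if }i\in T_P^t(F),\qquad
\hat s_i^{(t)}\le\varepsilon\ \text{ otherwise}.
\]
The sequence $\hat s^{(t)}$ is non-decreasing, and its limit obeys the same bounds
with $T_P^\infty(F)$.
\end{theorem}

For $\tau=\beta=5$ and $k=2$, one may take $m=1$ whenever $M\le3.3\times10^9$.

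\begin{proof}
Keep $\alpha,\delta,y,\theta$ and the thresholds $b_j$ of the program rules. Put
$\lambda_0=\lambda(-\theta)\le\bar\lambda$ and $\ell_t=1-e^{-t\lambda_0}$. For each
atom $i$, add $m$ copies of the \emph{timer} $i\Rightarrow i$, with threshold
$(\ell_{M-1}+\ell_M)/2$. Use \eqref{eq:oracle} with
\[
g=\min\Bigl\{\alpha-k\delta,\ \frac{\ell_M-\ell_{M-1}}2\Bigr\},\qquad
\xi=\min\Bigl\{\frac\zeta{6\tau N+2},\ \Bigl(\frac{\varepsilon g}{24\kappa\tau NM}\Bigr)^2\Bigr\}.
\]
Lemmas~\ref{lem:sep} and~\ref{lem:rates} still apply, and \eqref{eq:onoff} still
holds for the program rules. The timers of $i$ are off if
$s_i\le\ell_{M-1}+g/2$, and on if $s_i\ge\ell_M-g/2$. From
$\xi(1+\log(1/\xi))\le2\sqrt\xi$ and $\omega=3\tau N\xi$ we get
\begin{equation}\label{eq:tol}
\kappa M\omega\le g/2,\qquad \kappa M\omega(4+\nu)\le\varepsilon .
\end{equation}

\emph{Before time $M$.} We claim that for $t\le M$ the invariant \eqref{eq:inv}
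holds, and that $|Y_i(t)-t\lambda_0|\le t\kappa\omega$ for $i\notin T_P^t(F)$. By
\eqref{eq:tol}, the latter bound implies $|s_i^{(t)}-\ell_t|\le g/2$. Cases (A)
and (B) of the induction are unchanged. In case (C), with $t<M$, the timers of $i$
are off as well. Hence $|\phi_i(s^{(t)})+\theta|\le\omega$, and the claim follows
because $\lambda$ is $\kappa$-Lipschitz.

\emph{At time $M$.} Let $i\notin T_P^\infty(F)=T_P^M(F)$. The program rules with
head $i$ are off and its timers are on. So
$|\phi_i(s^{(M)})+\theta-\mu|\le\omega$ and $s_i^{(M+1)}\ge1-\delta$. Everything so
far applies to $F=\emptyset$ too. Therefore
$|\phi_i(s^{(t)})-\phi_i(z^{(t)})|\le2\omega$ for all $t\le M$, and both runs lie
in the cube $[1-\delta,1]^M$ from time $M+1$ on.

\emph{After time $M$.} Every latent rule is on throughout this cube, since
$\ell_M\le1-\alpha<1-\delta$. By Lemma~\ref{lem:rates}, all coordinates of both
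runs are within $\delta^{t-M}$ of $1$ for $t>M$. On the cube, each partial
derivative of $a_j$ is at most $\nu(1-a_j)\le\nu\xi$. Hence
\[
|\phi_i(s^{(t)})-\phi_i(z^{(t)})|\le\tau N\nu\xi M\delta^{t-M}\le\omega\nu M2^{-(t-M)}
\qquad(t>M).
\]

\emph{Conclusion.} For $i\in F$ we have $\hat s_i^{(t)}=1$. For $i\notin F$,
\eqref{eq:Y} gives
\[
-\log\bigl(1-\hat s_i^{(t)}\bigr)
=\sum_{r<t}\bigl[\lambda(\phi_i(s^{(r)}))-\lambda(\phi_i(z^{(r)}))\bigr].
\]
The terms are non-negative by Lemma~\ref{lem:mono}, so $\hat s^{(t)}$ is
non-decreasing. If $i\notin T_P^\infty(F)$, the whole series is at most
$\kappa\omega(2(M+1)+\nu M)\le\varepsilon$ by \eqref{eq:tol}. If $i$ is first
derived in round $d\le M$, the sum is at most $2M\kappa\omega\le\varepsilon$ for
$t<d$, while $1-\hat s_i^{(d)}\le\delta/\alpha=e^{-\zeta}/k$.
\end{proof}

\section{PARAMETER COMPLEXITY}

We now show that the size given by \eqref{eq:m} is necessary, up to rounding and
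a vanishing error.

\paragraph{The hard program.}
Let $k\ge2$, $R\ge k^3$, $n=k-1$ and $Q=\lfloor R/n^2\rfloor\ge4$. Take $R$
indices: the elements of $V=\mathbb Z_Q\times[n]\times[n]$, and fewer than $n^2$
spare ones. The first component of an index in $V$ is its \emph{layer}. Put
\[
C(t,a,b)=\{(t-1,b,c):c\in[n]\},
\]
and $C(v)=\emptyset$ for spare $v$. For each index $v$, the program $P_{R,k}$ has
two atoms $x_v,x_v'$ and one rule,
\[
x'_v\wedge\bigwedge_{l\in C(v)}x_l\ \Longrightarrow\ x_v .
\]
We use two properties. Each $l\in V$ lies in exactly $n$ of the sets $C(v)$. For
each $v\in V$, the sets $C(h)$ with $h\in C(v)$ are pairwise disjoint.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $\beta>1$. Suppose that an assignment with $N$ latent rules and amplitude
$\tau$ has window $T\ge3$ for $P_{R,k}$, and put $\mu=\tau N/R$.
\begin{enumerate}
\item[(i)] $T\le3e^{\kappa\mu}$.
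\item[(ii)] For every $\varepsilon>0$ there is $K=K(\beta,\varepsilon)$ such that,
if $k,T\ge K$, then
\[
N\ge\frac R\tau\Bigl(\log k+\frac{\log(e\kappa T)}\kappa-\varepsilon\Bigr),
\qquad\text{that is,}\qquad T\le e^{\kappa\varepsilon}H(\mu,k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in App.~\ref{app:half}--\ref{app:lower}. An atom of small
mass either leaks far, or is still far from $1$ just after being derived. If a
body contains too many such atoms, no monotone halfspace separates its satisfied
states well from its unsatisfied ones (Lemma~\ref{lem:half}). The head might
compensate by reading earlier premises, or by storing a faint signal in its own
coordinate. Lemma~\ref{lem:prop} excludes both. So the head, once derived, is
farther still from $1$, and one round later an atom is missed altogether.
Averaging over the program turns this into a bound on the total mass, which is at
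most $\tau N$.
\end{proof}

\section{LIMITATIONS AND CONCLUSION}

\paragraph{Scope of the results.}
The leading constant is determined as $k$ and the window grow. For fixed $k$, our
bounds differ by a factor depending on $\beta$. Optimality is a worst-case
statement, proved on programs with $2R$ atoms and $R\ge k^3$; particular programs
may admit longer windows. We make no claim about training or about noisy
parameters, and we report no experiments.

\paragraph{Precision.}
All statements are in real arithmetic, and our body gates are sharper than
Mejri's. Theorem~\ref{thm:infinite} uses a second run, common to all inputs. It
divides two quantities that decay geometrically, so an implementation should
store the coordinates $Y_i$ of \eqref{eq:Y}.

\paragraph{Conclusion.}
With $m$ latent rules per program rule, the best window that \LG{} can guarantee
is asymptotically $(e^{\tau m}/k)^{1+\beta}/(e(1+\beta))$, and a closed-form
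assignment attains it for all definite Horn programs. This limit belongs to the
fixed readout threshold. With timers and calibration, the iterates retain the
closure forever.

\appendix
\section*{Supplementary Material}

\section{CONJUNCTIONS AND MONOTONE HALFSPACES}\label{app:half}

\begin{lemma}[Halfspace bound]\label{lem:half}
Let $C$ be a nonempty finite set, with a block of two variables for each
$l\in C$. Let $f(s)=f_0+\sum_jw_j\sigma(\langle u_j,s\rangle-b_j)$, where
$w_j\ge0$, $u_j\ge0$ and $\sum_jw_j\le W$. Let $0<\delta_l\le\alpha_l\le1$, and put
\[
p_l=\frac{\delta_l}{\alpha_l+2\delta_l},\qquad\Delta=\sum_{l\in C}p_l .
\]
For $S\subseteq C$, let the point $A^S$ have block $l$ equal to $(1-\delta_l,1)$ if
$l\in S$, and to $(1,\frac12)$ otherwise. Let the point $O^l$ have block $l$ equal
to $(1-\alpha_l,0)$ and all other blocks equal to $(1,1)$. Then
\[
\min_Sf(A^S)\le\max_lf(O^l)+\frac{2W}{1+\Delta}.
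\]
\end{lemma}

\begin{proof}
Since $f$ varies by at most $W$, we may assume $\Delta>1$. Choose $S$ at random,
omitting each $l$ independently with probability $2p_l$. Choose an index $I$ with
$\Pr[I=l]=p_l/\Delta$. As $\sigma$ is a continuous distribution function,
$\sigma(\langle u,s\rangle-b)$ is an average over $c\ne0$ of the indicators
$\chi(s)=\ind[\langle u,\ind-s\rangle\le c]$. It therefore suffices to prove
\begin{equation}\label{eq:adv}
\E\chi(A^S)-\E\chi(O^I)\le\frac2{1+\Delta}
\end{equation}
for each such $\chi$. If $c<0$, then $\chi=0$ on the cube. Otherwise rescale so
that $c=1$.

Let $(u_l,u_l')$ be the weights of block $l$. Put
$U=\{l:\alpha_lu_l+u_l'>1\}$ and $x=\sum_{l\in U}p_l$. Then
$\E\chi(O^I)=1-x/\Delta$.

Lowering weights can only increase $\E\chi(A^S)$. To bound this mean, we may
therefore set the weights outside $U$ to zero, and assume $\alpha_lu_l+u_l'=1$ on
$U$. Block $l\in U$ contributes to $\langle u,\ind-A^S\rangle$ a variable $X_l$,
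equal to $\delta_lu_l$ if $l\in S$ and to $u_l'/2$ otherwise. These variables are
independent and lie in $[0,1]$. Their means are
\[
\E X_l=(1-2p_l)\delta_lu_l+p_lu_l'=p_l(\alpha_lu_l+u_l')=p_l .
\]
Let $\pi=\Pr[\sum_lX_l\le1]$. We use the stopping argument behind Wald's
identity. Add the $X_l$ in a fixed order, stopping early if the total exceeds $1$.
Whether $X_l$ is added is independent of $X_l$, and has probability at least
$\pi$. So the final total has mean at least $\pi x$. The final total is at most
$1$ with probability $\pi$, and at most $2$ always. Hence $\pi x\le2-\pi$, that
is, $\pi\le2/(1+x)$.

The left side of \eqref{eq:adv} is thus at most $\min\{1,2/(1+x)\}-1+x/\Delta$.
For $x\le1$ this is at most $1/\Delta$. On $[1,\Delta]$ it is convex, with end
values $1/\Delta$ and $2/(1+\Delta)$. Since $1/\Delta\le2/(1+\Delta)$, we obtain
\eqref{eq:adv}.
\end{proof}

\section{PROPAGATION THROUGH ONE RULE}\label{app:prop}

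Fix an assignment with window $T\ge3$ for $P_{R,k}$. We write
$s_v,\phi_v,\theta_v,W_v$ for the quantities attached to the atom $x_v$. The
\emph{run without $Z$} is the run from $\A\setminus Z$. We use
Lemma~\ref{lem:mono} freely.

Suppose that a coordinate has rate at least $q(x)$ during $r\ge3$ steps and is
still at most $\frac12$ afterwards. Then
\begin{equation}\label{eq:leak}
(1-q(x))^r\ge\tfrac12\qquad\text{and}\qquad x\le-\kappa^{-1}\log(r/3).
\end{equation}
Indeed, the first inequality gives $q(x)\le(\log2)/r<\frac14$. So $x<0$, and
$e^{\kappa x}\le4q(x)\le3/r$.

Put $c_v=q(-\theta_v)$ and $y_v=W_v-\theta_v$. In every run, the rate of $x_v$
lies between $c_v$ and $q(y_v)$. The empty set is closed, so \eqref{eq:leak}
applies with $r=T$ and $x=-\theta_v$. The set $\A\setminus\{x_v\}$ has depth $1$,
so $q(y_v)>\frac12$. Consequently
\begin{equation}\label{eq:basic}
(1-c_v)^T\ge\tfrac12,\qquad\theta_v\ge\kappa^{-1}\log(T/3),\qquad y_v>0 .
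\end{equation}
The set $\A\setminus\{x_v'\}$ is closed. So in any run that starts without
$x_v'$, the coordinate of $x'_v$ stays at most $\frac12$ until time $T$.

For the rest of this section assume $T\ge100$, and define
\[
T_2=\lceil T/\log T\rceil,\qquad T_1=T-T_2,\qquad
L=\kappa^{-1}\log(T_2/4),\qquad\alpha_v=(1-c_v)^{T_1}.
\]
Then $T_1\ge2T_2$, $L>0$ and $\frac12\le\alpha_v\le1$. Every run has
$s_v^{(t)}\ge1-\alpha_v$ for $t\ge T_1$.

\begin{lemma}[Propagation]\label{lem:prop}
Let $h\in V$, $d\in\{1,2\}$ and $J=\lceil8W_h/L\rceil$. Let $C\subseteq C(h)$ with
$|C|>2J$. For each $l\in C$, let $Z_l\subseteq\A$ and $\delta_l\in(0,\frac12]$ be
such that the run without $Z_l$ has $s_l^{(d-1)}\le\frac12$ and
$s_l^{(d)}\le1-\delta_l$. Then there are $S,C'\subseteq C$ with $|C'|\ge|C|-2J$
such that the run without
\[
Z=\{x_h\}\cup\bigcup_{l\in S}Z_l\cup\{x'_l:l\in C\setminus S\}
\]
satisfies
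\[
s_h^{(d)}\le\frac14,\qquad
\phi_h(s^{(d)})\le-L+\frac{2W_h}{1+\Delta},\qquad\text{where }
\Delta=\sum_{l\in C'}\frac{\delta_l}{\alpha_l+2\delta_l}.
\]
\end{lemma}

\begin{proof}
For $l\in C$, the set $G_l=\A\setminus\{x_h,x_l,x_l'\}$ is closed. So the run from
$G_l$ has $s_h\le\frac12$ until time $T$. Let $G_l[\epsilon]$ be the point
$\ind_{G_l}$ with its $x_h$-coordinate raised to $\epsilon$. We shall apply
Lemma~\ref{lem:half} to $\phi_h$, with blocks $(x_l,x_l')$ for $l$ in a subset of
$C$. Each time, $x_h$ is frozen at a stated value and all remaining coordinates
are frozen at $1$. The resulting function has the required form, with $W=W_h$.

\emph{Step 1: blocks that control the first $d$ steps.} We construct sets
$C=C_0\supset\dots\supset C_d$ and numbers $0=\epsilon_0\le\dots\le\epsilon_d$ such
that, for every $l\in C_t$, the run from $G_l$ has $s_h\ge\epsilon_t$ at time
$tT_2$. Given $C_t$ with $t<d$, let $E_t$ consist of $J$ indices $l\in C_t$ with
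the smallest values of $\phi_h(G_l[\epsilon_t])$. Put
\[
C_{t+1}=C_t\setminus E_t,\qquad
\gamma_t=\min_{l\in C_{t+1}}\phi_h(G_l[\epsilon_t]),\qquad
\epsilon_{t+1}=\epsilon_t+\tfrac12T_2\,q(\gamma_t).
\]
For $l\in C_{t+1}$, the run from $G_l$ dominates $G_l[\epsilon_t]$ from time
$tT_2$ on. Since $s_h\le\frac12$, this coordinate gains at least $q(\gamma_t)/2$
in each of the next $T_2$ steps. This proves the property for $t+1$. As $C_d$ is
nonempty, we also get $\epsilon_d\le\frac12$.

Apply Lemma~\ref{lem:half} to the blocks in $E_t$, with $x_h$ frozen at
$\epsilon_t$, and with $\frac12$ and $1$ in the roles of $\delta_l$ and
$\alpha_l$. Its points $O^l$ are then the points $G_l[\epsilon_t]$, and its
$\Delta$ equals $J/4$. We obtain $S_t\subseteq E_t$ whose point $A_t=A^{S_t}$
satisfies
\[
\phi_h(A_t)\le\gamma_t+8W_h/J\le\gamma_t+L .
\]

\emph{Step 2: blocks that control the next step.} Put $C'=C_d$. Apply
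Lemma~\ref{lem:half} to the blocks in $C'$, with $x_h$ frozen at $\epsilon_d$ and
with the given $\delta_l\le\alpha_l$. For $l\in C'$, the run from $G_l$ dominates
$O^l$ from time $T_1\ge dT_2$ on, and $T_2$ steps of the window remain. By
\eqref{eq:leak}, $\phi_h(O^l)\le-L$. We obtain $S_d\subseteq C'$ whose point $A_d$
satisfies $\phi_h(A_d)\le-L+2W_h/(1+\Delta)$.

\emph{Step 3: the run.} Put $E_d=C'$, so that $E_0,\dots,E_d$ partition $C$. Let
$S=S_0\cup\dots\cup S_d$, and consider the run without $Z$. For $l\in S$ it is
dominated by the run without $Z_l$. Hence $s_l^{(t)}\le\frac12$ for $t<d$, and
$s_l^{(d)}\le1-\delta_l$. For $l\in C\setminus S$, its $x'_l$-coordinate is at most
$\frac12$ up to time $d$. So, for each $t\le d$, the inequality
$s_h^{(t)}\le\epsilon_t$ implies $s^{(t)}\le A_t$.

We show by induction that $s_h^{(t)}\le\epsilon_t/2$ for $t\le d$. This holds at
$t=0$. If it holds at $t<d$, Lemma~\ref{lem:q}(i) gives
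\[
s_h^{(t+1)}-s_h^{(t)}\le q(\gamma_t+L)\le\tfrac14T_2\,q(\gamma_t)
=\tfrac12(\epsilon_{t+1}-\epsilon_t).
\]
Thus $s_h^{(d)}\le\frac14$ and $s^{(d)}\le A_d$, which proves both claims.
\end{proof}

\section{COMPLETE PROOF OF THEOREM~\ref{thm:lower} (LOWER BOUND)}\label{app:lower}

\begin{proof}
By \eqref{eq:mass}, $\sum_vW_v\le R\mu$. By \eqref{eq:basic},
$W_v\ge\kappa^{-1}\log(T/3)$ for all $R$ indices $v$. This proves (i).

For (ii), put $\ell=\log k$ and $\Lambda=\kappa^{-1}\log(e\kappa T)$. Asymptotic
notation refers to $\min(k,T)\to\infty$ with $\beta$ fixed, and is uniform in
everything else. We must show that $\mu\ge\Lambda+\ell-o(1)$, so we may assume
$\mu\le\Lambda+\ell$. Put $\ell'=\ell-6\log\ell$. Since $L/\Lambda\to1$ and
$L\to\infty$, for large $k$ and $T$ we have
\begin{equation}\label{eq:ratio}
\mu/L\le\ell,\qquad \mu/(L+\ell')\le1+o(1).
\end{equation}
Call $h\in V$ \emph{light} if $W_h\le L\ell^3$. By \eqref{eq:ratio}, at most
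$R/\ell^2$ indices of $V$ are not light. For light $h$, the number $J$ of
Lemma~\ref{lem:prop} is at most $9\ell^3$.

\emph{Step 1: atoms derived within two rounds.} For each index $v$, put
\[
\delta_v=\sigma(-y_v)<\tfrac12,\qquad p_v=\frac{\delta_v}{\alpha_v+2\delta_v}.
\]
The run without $\{x_v\}$ has $s_v^{(0)}=0$ and
$s_v^{(1)}\le q(y_v)\le1-\delta_v$. For each light $h$, apply
Lemma~\ref{lem:prop} with $d=1$, $C=C(h)$ and $Z_l=\{x_l\}$. It gives a set
$C'(h)\subseteq C(h)$ of size at least $n-18\ell^3$. It also gives a set $Z(h)$
consisting of $x_h$ and exactly one of $x_l,x_l'$ for each $l\in C(h)$. The run
without $Z(h)$ satisfies
\begin{equation}\label{eq:two}
s_h^{(1)}\le\frac14,\qquad\phi_h(s^{(1)})\le-L+\frac{2W_h}{1+\Delta_h},\qquad
\text{where }\Delta_h=\sum_{l\in C'(h)}p_l .
\end{equation}
Call a light $h$ \emph{slow} if $-L+2W_h/(1+\Delta_h)\le\ell'$, and \emph{good}
otherwise. For slow $h$, the same run has
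\[
1-s_h^{(2)}\ge\tfrac34\sigma(-\ell')\ge\delta^*:=e^{-\ell'}/3 .
\]

\emph{Step 2: few indices are slow.} Let $v$ be light, and let $C$ be the set of
slow indices in $C(v)$. Suppose that $|C|\ge n/\ell^2$. Apply
Lemma~\ref{lem:prop} to $v$ with $d=2$, using the set $Z(h)$ and the number
$\delta^*$ for each $h\in C$. Each term of its sum $\Delta$ is at least
$\delta^*/(1+2\delta^*)\ge e^{-\ell'}/5=\ell^6/(5k)$. There are at least
$n/\ell^2-18\ell^3\ge k/(2\ell^2)$ terms, so $\Delta\ge\ell^4/10$. The run without
the resulting set $Z$ therefore has
\[
\phi_v(s^{(2)})\le-L+20L/\ell\le0,\qquad
s_v^{(3)}\le\tfrac14+q(0)=\tfrac12 .
\]

We check that this contradicts the window. Let $v$ lie in layer $t$. The set $Z$
meets only the layers $t$, $t-1$ and $t-2$, and layer $t-3$ differs from these
because $Q\ge4$. The sets $C(h)$ with $h\in C(v)$ are disjoint, so there is no
index $l$ with both $x_l$ and $x_l'$ in $Z$. Starting from $\A\setminus Z$, all
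missing atoms $x_l$ of layer $t-2$ are thus derived in round $1$. Those of layer
$t-1$ follow by round $2$, and $x_v$ by round $3$. Primed atoms are never derived.
So the depth is at most $3$ and $x_v$ is in the closure, which requires
$s_v^{(3)}>\frac12$.

Hence each light $v$ has fewer than $n/\ell^2$ slow indices in $C(v)$. Now count
the pairs $(v,h)$ with $h\in C(v)$ slow. Light $v$ account for at most $Rn/\ell^2$
pairs, and so do the other $v$. Each slow $h$ lies in $n$ pairs, so at most
$2R/\ell^2$ indices are slow. There are fewer than $R/k$ spare indices. The number
of good indices is therefore $(1-O(\ell^{-2}))R$.

For good $h$ we have $\Delta_h\le2W_h/(L+\ell')-1$. Summing, and using
\eqref{eq:ratio}, we obtain
\begin{equation}\label{eq:sum}
\sum_{h\text{ good}}\ \sum_{l\in C'(h)}p_l\le\frac{2R\mu}{L+\ell'}-(1-o(1))R\le(1+o(1))R .
\end{equation}

\emph{Step 3: the mass of one atom.} We have $1/p_v=2+\alpha_v(1+e^{y_v})$. Since
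$\frac12\le\alpha_v\le1$ and $y_v>0$,
\[
1/p_v\le\alpha_ve^{y_v}(1+5e^{-y_v})\qquad\text{and}\qquad e^{-y_v}\le4p_v .
\]
Take logarithms and use $\log\alpha_v\le-T_1c_v$. With $\Phi(p)=\log(1/p)-20p$,
this gives $y_v\ge T_1c_v+\Phi(p_v)$.

By \eqref{eq:basic}, $\theta_v\to\infty$ uniformly in $v$. So
Lemma~\ref{lem:q}(ii) gives $T_1c_v\ge T'e^{-\kappa\theta_v}$ for some
$T'=(1-o(1))T$ independent of $v$. The minimum of $x+T'e^{-\kappa x}$ over real
$x$ is $\kappa^{-1}\log(e\kappa T')=\Lambda-o(1)$. Hence
\begin{equation}\label{eq:W}
W_v=\theta_v+y_v\ge\Lambda+\Phi(p_v)-o(1).
\end{equation}

\emph{Step 4: averaging.} Write $n\sum_v\Phi(p_v)$ as a sum of $nR$ terms. There
is one term $\Phi(p_l)$ for each pair $(h,l)$ with $l\in C(h)$, and there are $n$
terms for each spare index. All but $O(nR/\ell^2)$ terms come from pairs with $h$
good and $l\in C'(h)$. For these we use
\[
\Phi(p)\ge\log n+1-(n+20)p ,
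\]
which follows from $\log(np)\le np-1$. For the others we use $\Phi(p)\ge-10$,
valid for $p\le\frac12$. By \eqref{eq:sum},
\[
n\sum_v\Phi(p_v)\ge nR\bigl(1-O(\ell^{-2})\bigr)(\log n+1)-(n+20)(1+o(1))R-O(nR/\ell^2).
\]
The right side is $nR(\ell-o(1))$. Averaging \eqref{eq:W} over $v$ now gives
$\mu\ge\Lambda+\ell-o(1)$.
\end{proof}

\section{COUNTEREXAMPLES FOR REMARK~\ref{rem:false}}\label{app:false}

Here $N=R$ and $\tau=\beta=5$. For programs with at most one rule per head,
\citet{mejri} claims the window $T_{\max}=\lfloor(\log2)/c\rfloor$, where
$c=q(4.75\,\sigma(-5)-2.375)\approx7.15\times10^{-7}$.

\paragraph{The earlier oracle.}
Take the program $\{a\Rightarrow b,\ b\Rightarrow a\}$ and $F=\emptyset$. Under
Mejri's oracle the two coordinates share a value $s$, and
$\phi=4.75\,\sigma(10s-5)-2.375$. The rate is always at least $c$. Once $s\ge0.3$
it is at least $q(-1.81)>20c$. So both atoms exceed $\frac12$ within
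\[
\frac{\log(10/7)}c+\frac{\log(7/5)}{20c}+2<\frac{0.38}c<T_{\max}
\]
steps, although the closure is empty.

\paragraph{Arbitrary assignments.}
The program $P_{R,k}$ has at most one rule per head, and the remaining hypotheses
of Mejri's theorem are met by taking his logit constants large. Suppose that some
assignment has window $T=100$, so that $L$ is a positive constant. Since
$|V|\ge R/2$ and $\sum_vW_v\le5R$, some $h\in V$ has
$W_h+\frac1n\sum_{l\in C(h)}W_l\le20$. For this $h$, the number $J$ is bounded
independently of $k$. At least $n/2$ indices $l\in C(h)$ have $y_l\le W_l\le40$,
and hence $p_l\ge e^{-40}/4$. Lemma~\ref{lem:prop} with $d=1$ and $Z_l=\{x_l\}$
thus gives \eqref{eq:two}, with $\Delta_h\to\infty$ as $k\to\infty$. For large $k$
we get $\phi_h(s^{(1)})\le0$, and so $s_h^{(2)}\le\frac12$. But
$\A\setminus Z(h)$ has depth at most $2$ and its closure contains $x_h$. This is a
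contradiction.

\end{document}
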